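# A short proof that $\mathcal X$-armed bandits cannot adapt to smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli and Carpentier (2018) showed that a small cumulative regret over smooth reward functions forces a large regret over rougher ones. We give a short, self-contained proof for all smoothness exponents, margin exponents and dimensions. It hides one peak at a uniformly random position, and its tools are Fubini's theorem and two linear bounds on the exponential. We drop the upper restriction on the regret and improve the constant from $0.008$ to $1/64$, except in one range of parameters, where we show that no universal constant exists and find the right order. We also show that the original statement needs two non-degeneracy conditions.

**Keywords:** continuum-armed bandits, adaptation, lower bounds, change of measure

## 1. Introduction

A learner in a bandit problem pulls $n$ arms in sequence and sees a noisy reward after each pull. Its *cumulative regret* is the mean reward lost by not pulling a best arm every time. Information about a poor arm can only be bought with regret, so a learner whose regret is small must remain ignorant about some of the poor arms.

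**Continuum-armed bandit problems.** When the arms fill $[0,1]^d$, learning requires some regularity of the mean reward (Agrawal, 1995; Kleinberg, 2004). A standard model combines a smoothness exponent $\alpha$ with a margin exponent $\beta$, which limits the volume of nearly optimal arms (Auer et al., 2007). If $\alpha$ is known, the minimax regret is $n^{1/(1+\theta)}$ up to logarithmic factors (Bubeck et al., 2011; Locatelli and Carpentier, 2018), where

$$\theta=\theta_\alpha=\frac{\alpha}{\alpha+d-\alpha\beta}.$$

**The cost of adaptivity.** Let $\gamma\ge\alpha$. Theorem 3 of Locatelli and Carpentier (2018) asserts that regret at most $R$ at smoothness $\gamma$, with $R^{1+\theta}\le0.008n$, entails regret at least $0.008\,nR^{-\theta}$ at smoothness $\alpha$. Its proof defines a family of functions piecewise on a grid and bounds a relative entropy. It then applies a data-processing argument, the Bretagnolle–Huber testing inequality and Markov's inequality.

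The closest later proof is that of Hadiji (2019), who reorganizes the argument, tracks the Hölder constants and removes the restriction on $R$. That version has constant $2^{-10}$ and treats $d=1$, with no margin condition and with smoothness imposed only at a maximum. Krishnamurthy et al. (2019) and Liu and Singh (2023) carry the construction over to unknown Lipschitz constants and unknown kernels. The finite-armed trade-off is due to Lattimore (2015).

**Origin of the ingredients.** We keep the picture of Locatelli and Carpentier: a smooth peak, a plateau just below it, and a higher rough peak hidden in the plateau. Averaging over the hidden position goes back to Auer et al. (2002). Duchi and Wainwright (2013) use volumes in place of packings in estimation, and Potfer and Perchet (2026) state lower bounds for Lipschitz bandits as integrals. Ma et al. (2026) bound a finite family of perturbations pointwise by the gap, as we do for a continuous family. Our change of measure is a special case of the variational bound on relative entropy (Donsker and Varadhan, 1975; Nguyen et al., 2010); see Foster and Rakhlin (2023, Lemma A.7) for a Hellinger analogue.

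### 1.1. Contributions and Outline

The proof is simpler in three respects.

- **There is no grid.** The hidden peak has a continuous position. One integral replaces the packing, the count of its cells and the rounding of that count.
- **There is no gluing.** Each alternative is the maximum of one base function and one cone. Its smoothness follows from that of these two functions.
- **There is no test.** One line of inequalities replaces data processing, the testing inequality and Markov's inequality. The restriction on $R$ is then unnecessary.

Section 2 gives the setting and two elementary lemmas. Section 3 states the lower bound and shows where the printed statement must be corrected. The lower bound is proved in Appendices A, B.1 and B.2, which rely on no result from the literature. Appendix B.3 contains only the counterexamples.

## 2. Preliminaries

### 2.1. Objective

Let $\mathcal X=[0,1]^d$, with the supremum norm $|\cdot|$ and Lebesgue measure $\mu$. A reward function is a measurable map $f:\mathcal X\to[0,1]$, and its *gap* is $g=\sup f-f$. In round $t\le n$, a possibly randomized strategy selects $X_t\in\mathcal X$ from its past observations and sees $Y_t=f(X_t)+\epsilon_t$. Its regret is

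$$R_n=\sum_{t=1}^n g(X_t).$$

We write $\mathbb E_f$ for expectation under $f$. As in the original proof, the $\epsilon_t$ are independent standard Gaussian variables. The lower bounds therefore also hold for the worst case over $1$-sub-Gaussian noise.

### 2.2. Assumptions

**Definition 1** *For $a>0$, a function $g:\mathcal X\to[0,\infty)$ is $a$-regular if, for all $x,y\in\mathcal X$,*

$$g(y)-g(x)\le\max\{g(x),|x-y|^a\}.$$

**Definition 2** *Fix $B>0$. The class $\mathcal P(a,\beta)$ consists of the reward functions whose gap $g$ is $a$-regular and satisfies the margin condition*

$$\mu\{g\le\varepsilon\}\le B\varepsilon^\beta\qquad\text{for all }\varepsilon>0.$$

*For a given strategy, we put $S_n(a,\beta)=\sup_{f\in\mathcal P(a,\beta)}\mathbb E_f[R_n]$.*

These are exactly the classes of Locatelli and Carpentier (2018), written in terms of the gap and with their normalization $\lambda=1$. Regularity is the weak Lipschitz condition of Bubeck et al. (2011).

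### 2.3. Two elementary tools

For $a>1$, the function $|x|^a$ is not $a$-regular, as the choice $y=2x$ shows. We therefore rescale it, and define

$$c_a=\min\{1,2^{1/a}-1\},\qquad w_a(t)=(c_at)^a.$$

Note that $w_\gamma\le w_\alpha$ on $[0,1]$ whenever $\gamma\ge\alpha$.

**Lemma 1** *(i) If $u:\mathcal X\to[0,\infty)$ is $1$-Lipschitz, then $w_a\circ u$ is $a$-regular. (ii) Regularity is preserved by halving, adding a nonnegative constant, lowering $a$, and taking the minimum of two functions.*

In particular, $\mathcal P(\gamma,\beta)\subset\mathcal P(\alpha,\beta)$ for $\gamma\ge\alpha$.

**Lemma 2** *Let $f,f'$ be reward functions and let $U\in[0,1]$ be a function of $(X_t,Y_t)_{t\le n}$. Then*

$$\mathbb E_f[U]-2\,\mathbb E_{f'}[U]\le\frac12\,\mathbb E_f\sum_{t=1}^n\big(f'(X_t)-f(X_t)\big)^2.$$

Both lemmas are proved in Appendix A.

## 3. Adaptivity to unknown smoothness

Throughout, $\gamma\ge\alpha>0$ and $\beta\ge0$ satisfy $\gamma\beta\le d$. Thus $1/\theta=1+d/\alpha-\beta\ge1$.

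### 3.1. The impossibility result

**Theorem 1** *Let*

$$\kappa=\begin{cases}1/64&\text{if }\beta>0\text{ or }\alpha\le1,\\ (c_\alpha/2)^{d\theta}/64&\text{if }\beta=0\text{ and }\alpha>1.\end{cases}$$

*There are $B_0$ and $n_0$, depending only on $\alpha,\beta,\gamma,d$, such that for all $B\ge B_0$, $n\ge n_0$ and $R>0$, every strategy with $S_n(\gamma,\beta)\le R$ satisfies*

$$S_n(\alpha,\beta)\ge\kappa\,n\,R^{-\alpha/(\alpha+d-\alpha\beta)}.$$

*If $\gamma\le1$, one can take $n_0=1$ and $B_0=2^d8^\beta$. If $\beta=0$, one can take $B_0=1$.*

The theorem follows by choosing $\eta$ in the next bound, which holds at every horizon.

**Proposition 1** *Let $0<\eta\le w_\gamma(1/4)$, $B\ge2^d(2/\eta)^\beta$ and $C=8(2/c_\alpha)^d\eta^\beta$. For all $n\ge1$ and $R>0$, every strategy with $S_n(\gamma,\beta)\le R$ satisfies*

$$S_n(\alpha,\beta)\ge\frac n8\min\{\eta,(CR)^{-\theta}\}.$$

The proofs are in Appendices B.1 and B.2. The exponent arises as follows, up to constants. A plateau at depth $h$ may have volume $h^\beta$, and the strategy can afford $R/h$ pulls on it. A random cube of volume $h^{d/\alpha}$ in the plateau receives a share $h^{d/\alpha-\beta}$ of these pulls. For $h$ below $R^{-\theta}$, this is fewer than the $h^{-2}$ pulls needed to notice a peak of height $h$ in the cube.

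If $\alpha<\gamma$, then $\theta_\alpha<\theta_\gamma$. A strategy that attains the minimax exponent $1/(1+\theta_\gamma)$ on $\mathcal P(\gamma,\beta)$ thus has, on $\mathcal P(\alpha,\beta)$, an exponent of at least

$$1-\frac{\theta_\alpha}{1+\theta_\gamma}>\frac1{1+\theta_\alpha}.$$

Hence no strategy is minimax optimal on both classes.

**Example.** Take $d=2$, $\beta=\gamma=1$, $\alpha=1/2$ and $B\ge32$. The bound is $nR^{-1/4}/64$ for every $n$. The optimal order $n^{2/3}$ on the smooth class forces order $n^{5/6}$ on the rough class, whose minimax order is $n^{4/5}$.

### 3.2. Limits of the original statement

Theorem 3 of Locatelli and Carpentier (2018) is printed without $B_0$ or $n_0$, and with the constant $0.008$ for all parameters. In that form it is false, and each of our three qualifications is needed.

**Proposition 2**

*(a) If $B<c_\gamma^{-\gamma\beta}$, then $\mathcal P(\gamma,\beta)$ is empty.*

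*(b) Every strategy has $S_n(\gamma,0)\le nc_\gamma^\gamma$.*

*(c) Let $\beta=0$. For all large $n$, there are a strategy and a number $R>0$ such that*

$$S_n(\gamma,0)\le S_n(\alpha,0)\le R\le41^2(c_\alpha/2)^{d\theta}\,nR^{-\theta}.$$

The proof is in Appendix B.3. In case (a), the hypothesis on the strategy holds for arbitrarily small $R$, and the asserted lower bound then exceeds the largest possible regret $n$. By (b), the same happens for fixed $\alpha,d,n$ as $\gamma\to\infty$. So neither $B_0$ nor $n_0$ can be omitted.

In (c), take $\alpha=d=8$. Then $41^2(c_8/2)^4<0.0073$, so for all large $n$ the printed hypotheses hold and the printed conclusion fails. More generally, (c) shows that our $\kappa$ is optimal up to an absolute factor whenever $\beta=0$ and $\alpha>1$.

### 3.3. Discussion

Theorem 1 has the original exponent for every admissible $(\alpha,\beta,\gamma,d)$. The condition on $B$ is implicit in the original proof, which sets out to verify the margin condition only for some $B$. Its computation suggests $B=3$, but Proposition 2(a) excludes any universal value. That proof also treats $|x|^a$ as $a$-regular for $a>1$, which accounts for the missing factors $c_a$.

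We have not optimized $B_0$ or $n_0$, and we make no claim for $B<B_0$. For $\beta=0$ and $\alpha>1$, we determine the order of the best constant, but not the exact set of pairs $(\alpha,d)$ for which it exceeds $0.008$.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 1

(i) Put $p=c_au(x)$, $q=|x-y|$ and $m=\max\{p,q\}$. Since $c_au(y)\le p+c_aq$, it suffices to show that

$$(p+c_aq)^a-p^a\le m^a.$$

For $a\le1$, this follows from the subadditivity of $t\mapsto t^a$. For $a>1$, the left side is nondecreasing in $p$ and in $q$, so it is at most $((1+c_a)^a-1)m^a=m^a$.

(ii) The first three claims are immediate, the third because $|x-y|\le1$. For a minimum, apply Definition 1 to the function that is smaller at $x$. ∎

### A.2. Proof of Lemma 2

Let $\delta_t=f'(X_t)-f(X_t)$. The strategy is the same under $f$ and $f'$, so the likelihood ratio of the observations is a product of ratios of Gaussian densities. It equals $e^\ell$, where $\ell=\sum_t\big(\delta_t(Y_t-f(X_t))-\delta_t^2/2\big)$. In particular, $\mathbb E_f[\ell]=-\frac12\mathbb E_f\sum_t\delta_t^2$. Since $e^v\le1+2v$ on $[0,1]$ and $e^v\ge1+v$ on $\mathbb R$,

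$$1+2\,\mathbb E_{f'}[U]\ \ge\ \mathbb E_{f'}[e^U]\ =\ \mathbb E_f[e^{U+\ell}]\ \ge\ 1+\mathbb E_f[U]+\mathbb E_f[\ell].\qquad∎$$

## Appendix B. Proofs of Section 3

### B.1. Proof of Proposition 1

For $0<\varepsilon\le\eta$, put $\rho_\varepsilon=(\varepsilon/\eta)^{\beta/d}\le1$. Since $\gamma\beta\le d$,

$$w_\alpha(\rho_\varepsilon/4)\ \ge\ w_\gamma(\rho_\varepsilon/4)\ \ge\ \eta\,(\varepsilon/\eta)^{\gamma\beta/d}\ \ge\ \varepsilon.\tag{1}$$

Let $h=\min\{\eta,(CR)^{-\theta}\}$ and $\rho=\rho_h$. Define $r$ and $s$ by $w_\alpha(r)=w_\gamma(s)=h$. By (1) and $w_\gamma\le w_\alpha$, we have $r\le s\le\rho/4$.

**Step 1: The functions.** Let $A=\{z\in\mathcal X:\rho/2\le|z|\le\rho\}$, so that $\mu(A)\ge\rho^d/2$. For $z\in A$, define

$$g(x)=\tfrac12\,w_\gamma\big(\min\{|x|,\max\{s,|x|-\rho\}\}\big),\qquad g_z(x)=\min\{g(x)+h/2,\ w_\alpha(|x-z|)\},$$

and set $f=1-h/2-g$ and $f_z=1-g_z$. Both take values in $[0,1]$. Their gaps are $g$ and $g_z$, because $g(0)=g_z(z)=0$. By Lemma 1, $g$ is $\gamma$-regular and $g_z$ is $\alpha$-regular.

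For the margin condition, let $0<\varepsilon\le\eta$ and suppose that $g(x)\le\varepsilon/2$. By (1), either $|x|\le\rho_\varepsilon/4$, or else $h\le\varepsilon$ and $|x|-\rho\le\rho_\varepsilon/4$. In both cases $|x|\le5\rho_\varepsilon/4$. Next, $g_z(x)\le\varepsilon/2$ implies $g(x)\le\varepsilon/2$ or $|x-z|\le\rho_\varepsilon/4$. So $\{g\le\varepsilon/2\}$ and $\{g_z\le\varepsilon/2\}$ each have measure at most

$$(5\rho_\varepsilon/4)^d+(\rho_\varepsilon/2)^d\le2^d(\varepsilon/\eta)^\beta\le B(\varepsilon/2)^\beta.$$

For $\varepsilon>\eta$, the right side exceeds $1$. Hence $f\in\mathcal P(\gamma,\beta)$ and $f_z\in\mathcal P(\alpha,\beta)$.

**Step 2: The functions differ on one cube.** Let $Q_z=\{x\in\mathcal X:|x-z|\le r\}$. If $x\in Q_z$, then $s\le|x|\le\rho+s$. Therefore

$$g=h/2\quad\text{and}\quad0\le f_z-f\le h\qquad\text{on }Q_z.\tag{2}$$

If $x\notin Q_z$, then $|x-z|\ge\max\{r,|x|-\rho\}$, which gives $w_\alpha(|x-z|)\ge\max\{h,2g(x)\}\ge g(x)+h/2$. Therefore

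$$g_z\ge h/2\quad\text{and}\quad f_z=f\qquad\text{outside }Q_z.\tag{3}$$

**Step 3: Some cube is rarely visited.** Let $N_z$ be the number of pulls in $Q_z$. By (2), every $x\in\mathcal X$ satisfies

$$\frac h2\,\mu\{z\in A:x\in Q_z\}\le(2r)^dg(x).$$

Summing over $x=X_1,\dots,X_n$ and using Fubini's theorem gives $\frac h2\int_A\mathbb E_f[N_z]\,dz\le(2r)^dR$. Hence some $z\in A$ has

$$\frac{h^2}2\,\mathbb E_f[N_z]\ \le\ 2hR\Big(\frac{2r}\rho\Big)^d\ =\ \frac{CR\,h^{1/\theta}}4\ \le\ \frac14,\tag{4}$$

where we substituted $r=h^{1/\alpha}/c_\alpha$ and $\rho^d=(h/\eta)^\beta$.

**Step 4: Conclusion.** Fix this $z$ and let $U=1-N_z/n$. By (2), (3) and (4), Lemma 2 gives $\mathbb E_f[U]-2\,\mathbb E_{f_z}[U]\le1/4$. The regret is at least $\frac{nh}2(1-U)$ under $f$ by (2), and at least $\frac{nh}2U$ under $f_z$ by (3). Both functions belong to $\mathcal P(\alpha,\beta)$, so

$$3S_n(\alpha,\beta)\ \ge\ \mathbb E_f[R_n]+2\,\mathbb E_{f_z}[R_n]\ \ge\ \frac{nh}2\big(1-\mathbb E_f[U]+2\,\mathbb E_{f_z}[U]\big)\ \ge\ \frac{3nh}8.\qquad∎$$

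### B.2. Proof of Theorem 1

**Step 1: Choice of $\eta$.** We choose $\eta\le w_\gamma(1/4)$ so that $C^{-\theta}/8\ge\kappa$.

- If $\alpha\le1$, take $\eta=\min\{1/4,w_\gamma(1/4)\}$. Then $C\le8\cdot2^d4^{-\beta}\le4^{1+d-\beta}\le4^{1/\theta}$.
- If $\alpha>1$ and $\beta>0$, take $\eta$ small enough that $C\le8$.
- If $\alpha>1$ and $\beta=0$, any $\eta$ gives $C^\theta\le8(2/c_\alpha)^{d\theta}$.

Put $B_0=2^d(2/\eta)^\beta$. When $\beta=0$, the classes are the same for all $B\ge1$, so $B_0=1$ will do. Proposition 1 now gives $S_n(\alpha,\beta)\ge n\min\{\eta/8,\kappa R^{-\theta}\}$. It remains to check that $R^\theta\ge8\kappa/\eta$.

**Step 2: $R$ is not too small.** If $\gamma\le1$, then $\eta=1/4$ and $8\kappa/\eta=1/2$. With $\mathbf 1=(1,\dots,1)$, the functions $1-|x|^\gamma$ and $1-|\mathbf 1-x|^\gamma$ belong to $\mathcal P(\gamma,\beta)$, and their gaps sum to at least $1$ at every point. The first pull has the same law under both, so it costs at least $1/2$ in expectation under one of them. Thus $R\ge1/2$ and $R^\theta\ge1/2$.

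If $\gamma>1$, apply Proposition 1 with $\alpha$ replaced by $\gamma$ and the same $\eta$. This gives $R\ge\frac n8\min\{\eta,(C'R)^{-\theta_\gamma}\}$, where $C'=8(2/c_\gamma)^d\eta^\beta$. Equivalently, $n\le8R\max\{1/\eta,(C'R)^{\theta_\gamma}\}$. If $R^\theta<8\kappa/\eta$, this bounds $n$ in terms of $\alpha,\beta,\gamma,d$ alone. Take $n_0$ larger than that bound. ∎

### B.3. Proof of Proposition 2

**Step 1: Growth of a regular gap.** We claim that for every $a$-regular gap $g$ there is a point $x^*$ such that

$$g(x)\le w_a(|x-x^*|)\qquad\text{for all }x\in\mathcal X.\tag{5}$$

By compactness, choose $x_j\to x^*$ with $g(x_j)\to0$. Passing to the limit in Definition 1 gives $g(x)\le|x-x^*|^a$, which is (5) for $a\le1$.

For $a>1$, fix $x\ne x^*$ and $k\ge1$, and define $\tau$ by $|x-x^*|=\tau\big(1+(2^{k/a}-1)/c_a\big)$. Place points $y_0,\dots,y_k=x$ along the segment from $x^*$ to $x$, with $|y_0-x^*|=\tau$ and $|y_{j+1}-y_j|=2^{j/a}\tau$. Definition 1 and induction give $g(y_j)\le2^j\tau^a$. As $k\to\infty$, we have $2^{k/a}\tau\to c_a|x-x^*|$, and (5) follows.

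**Step 2: Parts (a) and (b).** By (5), every function in $\mathcal P(\gamma,\beta)$ has gap at most $c_\gamma^\gamma$ everywhere. This proves (b). The margin condition at $\varepsilon=c_\gamma^\gamma$ then reads $1\le Bc_\gamma^{\gamma\beta}$, which proves (a).

**Step 3: Part (c).** We use the strategy MOSS of Audibert and Bubeck (2009). On $k$ arms with $1$-sub-Gaussian rewards and means in $[0,1]$, its expected regret is at most $39\sqrt{kn}+k$ (Lattimore and Szepesvári, 2020, Theorem 9.1).

Put $V=(c_\alpha/2)^d$ and $T=(V^\theta n)^{1/(1+\theta)}$. Since $\theta=\alpha/(\alpha+d)\in(0,1)$, we have $T^2/n\to\infty$ and $T/n\to0$. Let $m=\lceil(T^2/n)^{1/d}\rceil$, divide $\mathcal X$ into $k=m^d\sim T^2/n$ equal cubes, and run MOSS on their centers. By (5), for any function in $\mathcal P(\alpha,0)$ some center has gap at most

$$w_\alpha\Big(\frac1{2m}\Big)=(V/k)^{\alpha/d}\le(Vn/T^2)^{\alpha/d}=T/n.$$

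Hence $S_n(\alpha,0)\le T+39\sqrt{kn}+k=(40+o(1))T$. For large $n$ this is at most $R=41T$, and $R^{1+\theta}\le41^2V^\theta n$. ∎
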